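# A short proof that finite-time sequential randomization implies continuous-time sequential randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Joffe and Small (2011) showed, under regularity conditions, that a binary treatment which is sequentially randomized on every finite set of times is also sequentially randomized in continuous time. We derive their theorem from one identity, which compares the probabilities of a change of treatment over windows of lengths $h$ and $2h$. The proof needs no densities and no interchange of limits. Of their four regularity conditions, we drop two and weaken the other two. We read the fourth condition in the sense in which they apply it, and we show that the more literal readings make the theorem empty or false. The same identity gives a short proof of their Markovian converse.

## 1. Introduction and motivation

In this paper, we give a short proof of the main theorem of Zhang, Joffe and Small (2011), hereafter ZJS. The theorem, their Theorem 4, connects two ways of saying that a time-varying treatment has no unmeasured confounders. We begin with the background and with the obstacle that a proof must overcome.

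### 1.1. Review of sequential randomization in discrete and continuous time

The methods of Robins (1986) for longitudinal studies assume that each treatment decision is independent of the potential outcomes, given the recorded history. Lok (2008) expressed this assumption in continuous time through the intensity of the process that counts changes of treatment. ZJS adapted her definition to repeated outcomes, under the name *continuous-time sequential randomization* (CTSR). They also introduced *finite-time sequential randomization* (FTSR), which imposes the discrete-time assumption on every finite schedule of visits, and proved that it implies CTSR.

Later work has extended both notions. Sun and Crawford (2022) generalize CTSR to semimartingale treatments. The closest later result is Theorem 2 of Ohlendorff, Røysland, Munch and Gerds (2026), who derive continuous-time exchangeability from a fine-grid variant of FTSR. Their processes are piecewise constant, and their conclusion concerns the treatment chosen at a visit rather than the intensity of switching, so it does not contain the theorem of ZJS. We know of no proof of that theorem other than the original one.

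### 1.2. Difficulties posed by conditioning on current covariates

The intensity at time $t$ describes a switch just *after* $t$. FTSR describes a switch just *before* $t$, given covariates measured at $t$, and those covariates may already have reacted to the switch. In the extreme case where the treatment is itself a covariate, FTSR holds whatever the intensity may be. A regularity condition must therefore link the two sides of $t$.

ZJS make the link for finitely many conditioning variables, using convergence of conditional densities and an interchange of two limits. They then pass to the full history by analyzing level sets of the intensity. We keep their plan of comparing backward and forward switching rates in order to show that the intensity is determined by the past. Our simplification is to approximate the intensity itself by backward rates. FTSR says directly that these rates depend only on the past, so their limit does too. We never have to identify the limit of a conditional law as two visits merge.

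Section 2 states the assumptions and results, and Section 3 concludes. The proof of the main theorem is in Appendix A. Appendices B and C, which that proof does not use, treat the converse and the wording of the original conditions.

## 2. Sequential randomization in finite and continuous time

### 2.1. The processes and the two assumptions

Let $Z_t=(X_t,A_t)$, $0\le t\le K$, be a càdlàg process. Here $A_t\in\{0,1\}$ is the treatment, and $X_t=(L_t,Y^0_t)$ consists of the covariates and the outcome under no treatment. Let $N_t$ be the number of jumps of $A$ in $(0,t]$. All $\sigma$-fields are augmented by the null sets. Put
$$
\mathcal H_t=\sigma(Z_v: v\le t),\qquad \mathcal F_t=\mathcal H_t\vee\sigma(Y^0_v:0\le v\le K),
$$
and define $\mathcal H_{t-}$ and $\mathcal F_{t-}$ in the same way, with $v<t$ in place of $v\le t$.

Covariates are measured just before treatment, so we write $Z^*_v=(X_{v-},A_v)$ and $Y^{0*}_v=Y^0_{v-}$. A finite set of times used as a subscript denotes the corresponding vector.

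At the endpoints we take $X_{0-}=X_0$ and $Y^0_K=Y^0_{K-}$. The second convention is implicit in ZJS, who record $Y^0_{K-}$ as the last outcome and recover concurrent values from left limits. FTSR says nothing about a jump of $Y^0$ exactly at $K$.

**Definition 1.** $Z$ satisfies *CTSR* if one process is an intensity of $N$ for both $(\mathcal H_t)$ and $(\mathcal F_t)$.

**Definition 2.** $Z$ satisfies *FTSR* if, for every $0<t<K$ and all finite sets $S\subset[0,t)$ and $T\subset(t,K]$,
$$
P(A_t=1\mid Z^*_S,X_{t-},Y^{0*}_T)=P(A_t=1\mid Z^*_S,X_{t-})\quad\text{a.s.}\tag{1}
$$

ZJS also admit $t=0$ in (1). The main theorem does not need that case.

### 2.2. Regularity conditions and the main theorem

For $t,S,T$ as in Definition 2 and small $h>0$, add a visit at $t-h$ and define
$$
\mathcal G_h=\sigma(Z^*_S,\,Z^*_{t-h},\,X_{t-},\,Y^{0*}_T),\qquad
f_h(\delta)=\frac{P(A_{t-h+\delta}\ne A_{t-h}\mid\mathcal G_h)}{\delta}.
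$$
We use two conditions.

**(R1)** There is a bounded, nonnegative, continuous, $(\mathcal F_t)$-adapted process $\eta$ such that $M_t=N_t-\int_0^t\eta_v\,dv$ is an $(\mathcal F_t)$-martingale.

**(R2)** For each fixed $t,S,T$, we have $f_h(2h)-f_h(h)\to0$ in probability as $h\downarrow0$.

**Theorem 1.** *Under* (R1) *and* (R2), *FTSR implies CTSR.*

*Proof.* See Appendix A. $\square$

The following comments compare these hypotheses with the four conditions in Appendix C of ZJS.

- Their first condition contains (R1). It also bounds $\eta$ away from zero, which Theorem 1 does not require.

- Their second and third conditions concern the existence, boundedness and convergence of finite-dimensional densities. We use neither.

- Their fourth condition concerns the rate $\delta^{-1}P(A_{s+\delta}\ne A_s\mid\cdot\,)$, given finitely many values or left limits of $Z$. Among other things, it requires this rate to be right-continuous in $\delta$, uniformly in $(\delta,s)$. In proving their Lemma 10, ZJS apply it with $s=t-h$ running up to $t$, and with $A_{t-}$ and the future values of $L$ and $A$ integrated out. It then reads
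$$
\lim_{\delta\downarrow0}f_h(h+\delta)=f_h(h)\quad\text{uniformly in }h.\tag{2}
$$
Setting $\delta=h$ gives (R2). Thus Theorem 1 contains their theorem, with the fourth condition understood as they use it.

- Some such reading is necessary. If the printed conditions are imposed literally at coinciding times, no continuously valued process satisfies them. If they are imposed only at times that stay apart, the implication is false. We prove both statements in Appendix C.

- Conditions (R1) and (R2) do not themselves exclude confounding. Suppose that $X$ has continuous paths and that, given $X$ and $A_0$, the process $N$ is Poisson with rate $\eta_v=\kappa(X_v,Y^0_K)$, where $\kappa$ is bounded, positive and continuous. Then (R1) holds, and $f_h(\delta)$ is the conditional mean, given $\mathcal G_h$, of
$$
\frac1{2\delta}\Big\{1-\exp\Big(-2\int_{t-h}^{t-h+\delta}\eta_v\,dv\Big)\Big\}.
$$
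For $\delta=h$ and for $\delta=2h$, this quantity converges boundedly to $\eta_t$. Hence (R2) holds whether or not $\kappa$ depends on the future outcome $Y^0_K$.

### 2.3. A Markovian converse

The same method proves Theorem 5 of ZJS at all positive times. Like their proof, ours looks backward from $t$, and we make no claim at $t=0$.

**Theorem 2.** *Assume* (R1) *and* (R2), *with $\eta>0$. If CTSR holds and $Z^*$ is a Markov process, then FTSR holds. In particular, for $0<t<K$ and finite $T\subset(t,K]$,*
$$
P(A_t=1\mid X_{t-},Y^{0*}_T)=P(A_t=1\mid X_{t-}).
$$

*Proof.* See Appendix B. $\square$

## 3. Conclusion

We have shown that the intensity of treatment changes is a limit of the backward switching rates that FTSR constrains. This yields the theorem of ZJS without assumptions on densities, and it also yields their Markovian converse.

One limitation is inherited from the original conditions: the covariates cannot reveal exactly whether a switch has just occurred. They do reveal this if $L_t$ contains $Y_t=Y^0_t+\Psi\int_0^tA_v\,dv$ with $\Psi\neq0$, as in the deterministic outcome model of ZJS. In that case $f_h(h)=0$ whenever there is no switch in $(t-h,t]$. By Lemma 1 below, neither (R2) nor the stronger condition (2) can then hold with a positive intensity. It would be useful to find natural conditions that cover this case.

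## Appendix A: Proof of Theorem 1

We use two textbook facts.

- Under (R1), $\int H\,dM$ is an $(\mathcal F_t)$-martingale for every bounded predictable $H$ [Brémaud (1981), Chapter II].
- If $\mathcal A_n\uparrow\mathcal A$ and $V$ is bounded and $\mathcal A$-measurable, then $E[V\mid\mathcal A_n]\to V$ almost surely, and hence in $L^2$. This is Lévy's upward theorem [Williams (1991), Section 14.2].

**Lemma 1.** *Under* (R1) *and* (R2), *for fixed $t,S,T$,*
$$
f_h(h)-E[\eta_t\mid\mathcal G_h]\to0\quad\text{in probability as }h\downarrow0.
$$

*Proof.* Let $D_v=|A_v-A_{t-h}|$ for $v\ge t-h$. Each jump of $A$ changes $D$ by $1-2D_{v-}$, so
$$
D_{t+h}-D_t=\int_{(t,t+h]}(1-2D_{v-})\,dN_v .
$$
The integrand is bounded and predictable, and $\mathcal G_h\subset\mathcal F_t$. When we condition on $\mathcal G_h$, we may therefore replace $dN_v$ by $\eta_v\,dv$. Dividing by $h$ gives
$$
2f_h(2h)-f_h(h)=E[\zeta_h\mid\mathcal G_h],\qquad
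\zeta_h=\frac1h\int_t^{t+h}(1-2D_{v-})\,\eta_v\,dv.\tag{3}
$$

Since $E(N_t-N_{t-h})=O(h)$, almost surely $A$ has no jump at $t$, and so is constant near $t$. On such a path, $D$ vanishes on $[t-h,t+h]$ for all small $h$, and hence $\zeta_h\to\eta_t$. The convergence is bounded, so the right side of (3) differs from $E[\eta_t\mid\mathcal G_h]$ by a term tending to zero in $L^1$. By (R2), the left side differs from $f_h(h)$ by a term tending to zero in probability. $\square$

*Proof of Theorem 1.* Fix $0<t<K$ and $\varepsilon>0$. By continuity, $\eta_t$ is $\mathcal F_{t-}$-measurable. Because the paths are càdlàg, $\mathcal F_{t-}$ is generated by the $Z^*_v$ with rational $v<t$ and the $Y^{0*}_v$ with rational $v>t$. Lévy's theorem thus provides finite sets $S,T$ and a function $V$ of $(Z^*_S,Y^{0*}_T)$ with $\|\eta_t-V\|_2<\varepsilon$.

For these $S$ and $T$, the variable $V$ is $\mathcal G_h$-measurable for every $h$. Conditional expectation is the best approximation in $L^2$, so $\|\eta_t-E[\eta_t\mid\mathcal G_h]\|_2<\varepsilon$. By Lemma 1, for small $h$,
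$$
E\min\{1,|\eta_t-f_h(h)|\}<2\varepsilon.\tag{4}
$$

Now apply FTSR with past times $S\cup\{t-h\}$. It shows that
$$
f_h(h)=\frac{|P(A_t=1\mid\mathcal G_h)-A_{t-h}|}{h}
$$
is a function of $(Z^*_S,Z^*_{t-h},X_{t-})$, and so is $\mathcal H_{t-}$-measurable. Since $\varepsilon$ in (4) is arbitrary, $\eta_t$ is a limit in probability of $\mathcal H_{t-}$-measurable variables. It is therefore $\mathcal H_{t-}$-measurable.

This holds for all $0<t<K$, and $\eta$ is continuous, so $M$ is adapted to $(\mathcal H_t)$. For $t\le u$,
$$
E[M_u\mid\mathcal H_t]=E\big[E[M_u\mid\mathcal F_t]\mid\mathcal H_t\big]=M_t .
$$
Hence $\eta$ is an intensity of $N$ for both filtrations. $\square$

## Appendix B: Proof of Theorem 2

Fix $t$ and $T$, and take $S=\varnothing$ in the definition of $\mathcal G_h$. We first note that the convergence in Lemma 1 holds in $L^1$. With $e_h=E[\eta_t\mid\mathcal G_h]$,
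$$
E|f_h(h)-e_h|=2E(e_h-f_h(h))^++Ef_h(h)-E\eta_t .
$$
The first term tends to zero by bounded convergence, and $Ef_h(h)\le E(N_t-N_{t-h})/h\to E\eta_t$.

As in Appendix D of ZJS, we compare the law of the future outcomes before and after a switch. Let $W$ be a bounded function of $Y^{0*}_T$, and let $\mathcal K=\sigma(Z^*_v:v\le t)$, which contains $\mathcal H_{t-}$. The Markov property gives $E[W\mid\mathcal K]=\phi_{A_t}$, where $\phi_0$ and $\phi_1$ are bounded functions of $X_{t-}$. Put
$$
\xi_a=(W-\phi_{1-a})(\phi_a-\phi_{1-a}),\qquad a=0,1.
$$

The event $\{A_t\ne A_{t-h}\}$ belongs to $\mathcal K$. On it, $\xi_{A_{t-h}}$ is $W-\phi_{A_t}$ times a $\mathcal K$-measurable factor. Since $\xi_{A_{t-h}}$ is also bounded and $\mathcal G_h$-measurable,
$$
0=h^{-1}E\big[\xi_{A_{t-h}}1\{A_t\ne A_{t-h}\}\big]
=E[\xi_{A_{t-h}}f_h(h)]
=E[\xi_{A_{t-h}}\eta_t]+o(1).
$$
Letting $h\downarrow0$ gives $E[\xi_{A_t}\eta_t]=0$.

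By CTSR and the uniqueness of compensators, $\int_0^{\cdot}\eta_v\,dv$ is $(\mathcal H_t)$-adapted. Its left derivative $\eta_t$ is then $\mathcal K$-measurable. Conditioning on $\mathcal K$ yields
$$
0=E[\xi_{A_t}\eta_t]=E[(\phi_1-\phi_0)^2\eta_t].
$$
As $\eta_t>0$, we have $\phi_0=\phi_1$ almost surely, so $E[W\mid\mathcal K]$ is a function of $X_{t-}$. Thus $Y^{0*}_T$ is independent of $\mathcal K$ given $X_{t-}$, which implies (1) for every $S$. $\square$

## Appendix C: Other readings of the regularity conditions

**Coinciding times.** ZJS state their second, third and fourth conditions for times $t_1\le\cdots\le t_n$. With $t_1=t_2$, the second condition asks for a density of $(Y^0_{t_1},Y^0_{t_1})$. No continuously valued outcome has one.

The fourth condition has a similar problem if $s$ may approach a conditioning time $t$ while $A_{t-}$ is kept among the conditioning variables. At values with $A_s\ne A_{t-}$, the rate at $\delta=t-s$ equals $1/(t-s)$. But a rate that is at most $1/\delta$ and uniformly right-continuous in $\delta$ must be bounded.

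**Separated times.** Suppose instead that the conditions are imposed only at distinct times, on neighborhoods small enough to keep the times apart. The following process then satisfies all four conditions and FTSR, but not CTSR. It uses the familiar fact that the endpoint of an exponentially tilted Lévy process is sufficient for the tilt [see Küchler and Sørensen (1997)].

Let $B$ and $B'$ be independent standard Brownian motions, and let $A_0$ be an independent fair coin. Put $Y^0_t=B'_{1+t}$ and $U=\tanh Y^0_K$. Given these variables, let $N$ be Poisson with rate $e^U$, and set
$$
A_t=A_0+N_t\pmod 2,\qquad L_t=B_{1+t}+(1+t)U+N_t .
$$
We take the treatment to have no effect, so the observed outcome is $Y^0$ and is not listed again in $L$.

*FTSR holds.* Given $Y^0$, the law of $(L_v,A_v)_{v\le t}$ has density
$$
\exp\{UL_t-(1+t)U^2/2-t(e^U-1)\}\tag{5}
$$
with respect to its law when $U=0$. This is the product of the Brownian and Poisson likelihood ratios. It involves the path only through $L_t$, which equals $L_{t-}$ almost surely. Hence $(L_v,A_v)_{v\le t}$ is independent of $Y^0$ given $L_{t-}$, and (1) follows.

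*CTSR fails.* The $(\mathcal F_t)$-intensity is $e^U$. Since (5) is positive, the joint law of $Y^0$ and $(L_v,A_v)_{v\le t}$ is equivalent to a product law. Consequently, $U$ is not $\mathcal H_t$-measurable for any $t<K$.

*The four conditions hold.* The first holds because $e^{-1}\le e^U\le e$.

At distinct times, the density of $(Z_{t_1},\dots,Z_{t_n})$ is a Gaussian density for the values of $Y^0$, multiplied by a mixture, over $U$ and the Poisson counts, of nonsingular Gaussian densities for the values of $L$. As $U$ is bounded, the Poisson series converge uniformly. The density is therefore positive, jointly continuous in times and values, and bounded locally uniformly in the times. This gives the second and third conditions.

For the fourth, let $i<n$, $\Delta=t_{i+1}-t_i$ and $m=N_{t_{i+1}}-N_{t_i}$. Given the counts, the jump times are uniform. For $\delta<\Delta$, the rate of a change between $t_i$ and $t_i+\delta$ is thus the conditional mean of
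$$
\frac{1-(1-2\delta/\Delta)^m}{2\delta}.
$$
This expression is bounded by $m/\Delta$ and tends to $m/\Delta$ as $\delta\downarrow0$. For $i=n$, it is replaced by $\{1-\exp(-2\delta e^U)\}/(2\delta)$. In both cases, the same convergence of the Poisson series shows that, at fixed conditioning values, the rate extends to a positive continuous function of $(\delta,t_i)$ up to $\delta=0$. It is uniformly continuous on small compact neighborhoods. Left limits change nothing, since $Z$ has no fixed discontinuities.
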